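\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{program}{Program}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Pre}{Pre}

\title{Computing controlled invariant sets with guaranteed accuracy\\ for hybrid systems with a common linear part}
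\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stabilizable linear plant with $n$ states whose affine term and polytopic safe set are switched by an arbitrary finite automaton. Each safe set lies between a translate of a fixed ellipsoid and its dilation by a factor $\mu$.
We give a second order cone program, of size linear in the automaton and in $n$, that yields exactly invariant sets. The scaling of the safe sets that they need is within a factor $O(\mu n^3)$ of the best that any controller can achieve. This factor depends neither on the automaton nor on the time constants of the plant. No such factor exists for one ellipsoid per node, even in the plane.
A second convex program reaches the factor $1+\varepsilon$. For fixed state and input dimensions, it is solved in time polynomial in the bit size of the data, in $\mu$ and in $1/\varepsilon$.
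Finally, unconstrained infinite horizon linear quadratic predictive control, run with any admissible forecast of the switching, is safe up to the factor $1+\mu(2n+1)^2$. The dependence of this last bound on $n$ is sharp.
\end{abstract}

\noindent\emph{Keywords:} Set invariance; Hybrid systems; Approximation guarantees; Convex optimization; Model predictive control.

\section{Introduction}

Many safety specifications ask a linear plant to respect constraints that change with discrete events outside the control of the designer. A vehicle meets a new speed limit, a reference jumps, or a load follows a pattern that is only partly known. The possible sequences of events are described by an automaton. Safety is certified by \emph{controlled invariant sets}: one set of states for each node, from which some admissible input leads to the set of the next node, whichever transition occurs.

The classical way to find such sets is to iterate a predecessor operator on polytopes; see \cite{bertsekas,blanchini}. For a linear plant with disturbances, \cite{rungger} turn this iteration into inner and outer approximations of arbitrary precision. Invariant sets for switching constrained by an automaton are studied in \cite{athanasopoulos}. The iteration has two costs. The first grows with the dimension: even checking that a polytope given by inequalities is controlled invariant is coNP-complete \cite{villanueva}. The second grows with the time constants of the plant. The number of iterations can be exponential in the bit size of the data, already with one state.

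Legat, Tabuada and Jungers \cite{legat} avoid both costs. They search for one ellipsoid per node and write invariance in the dual space, which gives a semidefinite program once the multipliers of the S-procedure are fixed. They illustrate the method on a truck with switching speed limits, and suggest polynomials of higher degree to enrich the geometry. Their work leaves open how much is lost. When the program is infeasible, the specification may be out of reach, or the ellipsoids may be to blame. For the related problem of stabilizing a switched linear system, asymptotically exact hierarchies of matrix inequalities are now known \cite{alveslima}. They concern stabilizability and do not bound the loss on the constraints.

In this paper we show that tractability and guaranteed accuracy are compatible for the class of systems to which the truck belongs. The pair $(A,B)$ is stabilizable and common to all modes. The affine terms and the safe polytopes switch, and a number $\mu$ measures how far these polytopes are from a common ellipsoidal shape (Assumption~\ref{ass}). Let $\gamma^\star$ be the infimum of the scalings of the safe sets for which controlled invariant sets exist. Our main results for this class are the following.
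\begin{itemize}
\item One Riccati equation, one Schur decomposition and one second order cone program give invariant sets for a scaling of at most $(1+32\mu n(2n+1)^2)\gamma^\star$ (Theorem~\ref{thm:socp}).
\item A convex program in the support functions of the sets gives the factor $1+\varepsilon$. Its number of variables is exponential in $n$, linear in the automaton, and for fixed $n$ polylogarithmic in the slowest time constant. For fixed dimensions and bounded $\mu$, this is a fully polynomial approximation scheme (Theorem~\ref{thm:fptas}).
\end{itemize}
In both cases the sets are exactly invariant and no contraction margin is assumed. We are not aware of earlier guarantees of either kind for switching governed by an automaton.

The argument has four steps. In Section~\ref{sec:lossless}, we use linear quadratic (LQ) theory to make the plant lossless and triangular. In Section~\ref{sec:decoupling}, we show that safe trajectories then behave like those of $n$ independent complex scalar systems, up to errors proportional to the decay rate of each. In Section~\ref{sec:discs}, we replace the projections of the unknown invariant sets by discs. In Section~\ref{sec:any}, we smooth the sets instead, by random rescalings of the $n$ coordinates. Both operations commute with the scalar dynamics, so that their errors do not accumulate over time. Section~\ref{sec:limits} shows that ellipsoids have no comparable guarantee, and that approximation is NP-hard if the linear part switches or $\mu$ is unrestricted.

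Several tools are borrowed. The estimate $2n+1$ for the peak gain of a lossless system is due to Boyd and Doyle \cite{boyd}; for its relation to Hankel nuclear norms see \cite{glover}. The triangular form is the classical cascade realization of a lossless system. Our discs are centered at Steiner points \cite{schneider}, and the inequality that we use for them is the one behind nested convex body chasing \cite{bubeck}. Smoothing a convex body by averaging its linear images is also classical \cite{schneider}. The sets of Theorem~\ref{thm:socp} are tubes around nominal points, as in \cite{mayne}.

The last section concerns model predictive control. We bound the violation of the constraints by an LQ controller that ignores them and trusts an arbitrary forecast.

\section{Controlled invariant sets}

We write $|\cdot|$ for the Euclidean norm, $\Ball$ for its unit ball and $\Disc$ for the closed unit disc of $\C$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Sums of sets are Minkowski sums. The support function of $X\subseteq\R^n$ is $h(X,p)=\sup_{x\in X}p^\top x$, with $h(\emptyset,p)=-\infty$.

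\subsection{Hybrid control systems with a common linear part}

\begin{definition}
A \emph{hybrid control system with a common linear part} consists of matrices $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, and a finite automaton with nodes $V$ and transitions $\Sigma$. Every node has an outgoing transition, and parallel transitions are allowed. Each transition $\sigma:q\to q'$ carries a vector $c_\sigma\in\R^n$ and a polytope $\Ps_\sigma\subset\R^{n+m}$. Along a path $\sigma_0\sigma_1\cdots$, the state evolves by
\[
x_{k+1}=Ax_k+Bu_k+c_{\sigma_k},
\]
and the specification is $(x_k,u_k)\in\Ps_{\sigma_k}$.
\end{definition}

As in \cite{legat}, the switching is autonomous and $\sigma_k$ is known when $u_k$ is chosen. The following assumption is in force throughout, except in Proposition~\ref{prop:hard}.

\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable. We are given an invertible matrix $W$, a number $\mu\ge1$ and centers $r_\sigma$ such that
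\begin{equation}\label{eq:round}
r_\sigma+W^{-1}\Ball\subseteq\Ps_\sigma\subseteq r_\sigma+\mu W^{-1}\Ball\qquad\text{for all }\sigma\in\Sigma .
\end{equation}
\end{assumption}

Bounded polytopes with nonempty interior always satisfy \eqref{eq:round} for some $\mu$. If they are translates of one polytope, John's theorem gives $\mu\le n+m$, and $\mu\le\sqrt{n+m}$ in the centrally symmetric case.

For $\gamma\ge0$, the safe set at \emph{level} $\gamma$ is
\[
\Ps_\sigma(\gamma)=r_\sigma+\gamma(\Ps_\sigma-r_\sigma)=\{\,y\mid g^\top(y-r_\sigma)\le\gamma\ \ \forall g\in\mathcal G_\sigma\,\},
\]
where $\mathcal G_\sigma$ is the set of suitably normalized facet normals. By \eqref{eq:round},
\begin{equation}\label{eq:level}
\Ps_\sigma(\gamma)\subseteq r_\sigma+\mu\gamma W^{-1}\Ball,\qquad
\Ps_\sigma(\gamma)+tW^{-1}\Ball\subseteq\Ps_\sigma(\gamma+t).
\end{equation}

\begin{definition}\label{def:cis}
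Nonempty sets $(\Cs_q)_{q\in V}$ are \emph{controlled invariant at level $\gamma$} if, for every $\sigma:q\to q'$ and every $x\in\Cs_q$, there is an input $u$ with
\[
(x,u)\in\Ps_\sigma(\gamma),\qquad Ax+Bu+c_\sigma\in\Cs_{q'} .
\]
We call such an input \emph{admissible}. The infimum of the levels at which such sets exist is denoted by $\gamma^\star$.
\end{definition}

No shape is imposed on the sets, so $\gamma^\star$ accounts for all nonlinear controllers with memory.

\begin{example}
In the truck with $M$ trailers of \cite{legat}, all modes have the same dynamics. The only undamped mode is the total momentum, which the input drives, so the plant is stabilizable. The safe sets are boxes in $\R^{2M+2}$. Only the speed intervals switch, and their half-widths range from $5.3$ to $15$. Hence Assumption~\ref{ass} holds with a diagonal $W$ and $\mu\le2.84\sqrt{2M+2}$.
\end{example}

\begin{remark}
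Disturbances that are unknown when the input is chosen fit the same model. For $x^+=Ax+Bu+w$, take as state the value $\bar x$ reached before the last disturbance is added, and let the transition reveal that disturbance $w$. Then $\bar x^+=A\bar x+Bu+Aw$, and the safe set is translated by $-(w,0)$.
\end{remark}

\subsection{Reduction to a lossless plant}\label{sec:lossless}

The Riccati equation for the positive definite stage cost $|W(x,u)|^2$ has a stabilizing solution $\Pi\succ0$. Completing the square gives a gain $K$ and a matrix $\Gamma\succ0$ with
\[
|W(x,u)|^2+(Ax+Bu)^\top\Pi(Ax+Bu)=x^\top\Pi x+(u-Kx)^\top\Gamma(u-Kx).
\]
We take $\Pi^{1/2}x$ as the new state and $\Gamma^{1/2}(u-Kx)$ as the new input. Since the constraints bear on the pair $(x,u)$, this changes neither the levels nor $\mu$. \emph{From now on we work in these coordinates.} Writing $W=[H\ \ J]$, we have
\begin{equation}\label{eq:iso}
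U=\begin{bmatrix}A&B\\H&J\end{bmatrix},\qquad U^\top U=I,
\end{equation}
and all eigenvalues of $A$ have modulus less than one. An input that does not depend on the state in these coordinates is, in the original ones, the LQ feedback $Kx$ plus a feedforward term.

By Schur's theorem, $\C^n$ has an orthonormal basis $e_1,\dots,e_n$ with
\[
Ae_i=\lambda_ie_i+v_i,\qquad v_i\in\operatorname{span}(e_{i+1},\dots,e_n).
\]
We write $[x]_i=e_i^*x$ and define
\[
\nu=2n+1,\qquad \eta_i=1-|\lambda_i|,\qquad \chi_i=\sqrt{1-|\lambda_i|^2},\qquad \Delta_i=\frac{\nu\chi_i}{\eta_i},\qquad \kappa=32\mu n\nu^2 .
\]
The time constants cancel from our approximation factors because of the inequality
\begin{equation}\label{eq:cancel}
\chi_i\Delta_i=\nu(1+|\lambda_i|)\le2\nu .
\end{equation}
Let $\Lambda$ and $\eta$ be the operators with $\Lambda e_i=\lambda_ie_i$ and $\eta e_i=\eta_ie_i$. Let $N=A-\Lambda$, so that $Ne_i=v_i$. Finally, let
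\[
\Ds=\{\,a\in\C^n\mid |[a]_i|\le\Delta_i\ \ \forall i\,\}.
\]

\begin{lemma}\label{lem:gain}
We have $\sum_{k\ge0}\|HA^k\|_F^2=n$ and $\sum_{k\ge0}|A^kv_i|^2\le n\chi_i^2$. Moreover,
\[
\|J\|+\sum_{k\ge0}\|HA^kB\|\le\nu,\qquad
|He_i|+\sum_{k\ge0}|HA^kv_i|\le\nu\chi_i,\qquad
\sum_{k\ge0}|HA^ke_i|\le\Delta_i .
\]
\end{lemma}

\begin{proof}
The first identity follows by telescoping from $A^\top A+H^\top H=I$. Similarly, $AA^\top+BB^\top\preceq I$ gives $\sum_k\|A^kB\|_F^2\le n$.

By \eqref{eq:iso}, the vector $(v_i,He_i)$ has norm $\chi_i$. Let $\xi\in\operatorname{span}(e_{i+1},\dots,e_n)$. Then $(A\xi,H\xi)$ is orthogonal to $(Ae_i,He_i)$ and to $(e_i,0)$, hence to $(v_i,He_i)$. Therefore $|A\xi+\alpha v_i|^2\le|\xi|^2+\chi_i^2|\alpha|^2$ for all $\alpha\in\C$. Iterating shows that the map $(\alpha_k)\mapsto\sum_k\alpha_kA^kv_i$ from $\ell_2$ to $\C^n$ has norm at most $\chi_i$. Its rank is at most $n$, so $\sum_k|A^kv_i|^2\le n\chi_i^2$.

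For any matrix $M$, use $\|HA^kM\|\le\|HA^{\lceil k/2\rceil}\|_F\|A^{\lfloor k/2\rfloor}M\|_F$ and apply the Cauchy--Schwarz inequality separately to even and odd $k$. This gives
\[
\sum_k\|HA^kM\|\le2\sqrt n\,\Big(\sum_k\|A^kM\|_F^2\Big)^{1/2}.
\]
Taking $M=B$ and $M=v_i$, and using $\|J\|\le1$ and $|He_i|\le\chi_i$, we get the first two displayed bounds. The sequence $(HA^ke_i)_k$ is the convolution of $(\lambda_i^k)_k$ with $(He_i,Hv_i,HAv_i,\dots)$, which gives the third.
\end{proof}

\subsection{Decoupling of safe trajectories}\label{sec:decoupling}

Consider a trajectory along an infinite path $\omega=\sigma_0\sigma_1\cdots$, and put $w_k=W((x_k,u_k)-r_{\sigma_k})$. Multiplying the dynamics by $U^\top$ gives
\begin{equation}\label{eq:back}
\begin{bmatrix}x_k\\u_k\end{bmatrix}=U^\top\begin{bmatrix}x_{k+1}-c_{\sigma_k}\\w_k+Wr_{\sigma_k}\end{bmatrix}.
\end{equation}
Since $A^\top$ is stable, this backward recursion has a unique bounded solution when $w$ is replaced by zero. We denote it by $(\hat x_k(\omega),\hat u_k(\omega))$. It depends only on the path, and need not be a trajectory.

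\begin{lemma}\label{lem:safe}
Suppose that a trajectory along $\omega$ satisfies $(x_k,u_k)\in\Ps_{\sigma_k}(\gamma)$ for all $k$. Put $\tilde x_k=x_k-\hat x_k(\omega)$ and $\tilde u_k=u_k-\hat u_k(\omega)$. Then
\[
|\tilde u_0|\le\mu\gamma\nu,\qquad \tilde x_0\in\mu\gamma\Ds,\qquad \tilde x_1-\Lambda\tilde x_0\in3\mu\gamma\,\eta\Ds .
\]
\end{lemma}

\begin{proof}
We have $|w_k|\le\mu\gamma$, and \eqref{eq:back} gives
\[
\tilde x_k=A^\top\tilde x_{k+1}+H^\top w_k,\qquad \tilde u_k=B^\top\tilde x_{k+1}+J^\top w_k .
\]
As $\tilde x$ is bounded, $\tilde x_k=\sum_{j\ge0}(HA^j)^\top w_{k+j}$. The first two claims follow from Lemma~\ref{lem:gain}, and so does $\tilde x_1\in\mu\gamma\Ds$. Next, $[\tilde x_0]_i=\bar\lambda_i[\tilde x_1]_i+\alpha$, where
\[
\alpha=(He_i)^*w_0+\sum_{j\ge0}(HA^jv_i)^*w_{j+1},\qquad|\alpha|\le\mu\gamma\nu\chi_i .
\]
Hence $[\tilde x_1]_i-\lambda_i[\tilde x_0]_i=\chi_i^2[\tilde x_1]_i-\lambda_i\alpha$. By \eqref{eq:cancel}, its modulus is at most $3\mu\gamma\nu\chi_i=3\mu\gamma\eta_i\Delta_i$.
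\end{proof}

Given nominal states $z_q$ and nominal inputs $u_\sigma$, we define the \emph{mismatch} of a transition $\sigma:q\to q'$ by
\begin{equation}\label{eq:d}
d_\sigma=Az_q+Bu_\sigma+c_\sigma-z_{q'} .
\end{equation}

\begin{corollary}\label{cor:dec}
Let $(\Cs_q)$ be controlled invariant at level $\gamma$. Choose any $z_q\in\Cs_q$ and any admissible inputs $u_\sigma$ at these points. Let $\sigma:q\to q'$, and suppose that an admissible input sends $z_q+\xi\in\Cs_q$ to $z_{q'}+\xi^+$. Then
\[
\xi\in2\mu\gamma\Ds,\qquad \Lambda\xi+d_\sigma-\xi^+\in6\mu\gamma\,\eta\Ds .
\]
\end{corollary}

\begin{proof}
Continue the steps $z_q+\xi\to z_{q'}+\xi^+$ and $z_q\to z_{q'}+d_\sigma$ along the same infinite path, with admissible inputs. Apply Lemma~\ref{lem:safe} to both trajectories and subtract.
\end{proof}

\section{Computing controlled invariant sets}

\subsection{Two geometric lemmas}

The first lemma provides fixed sets that absorb the coupling $N$ between coordinates.

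\begin{lemma}\label{lem:hankel}
For each $i$ there is a convex set $\Zs_i\subset\C^n$ containing the origin such that
\[
A\Zs_i+\Disc v_i\subseteq\Zs_i,\qquad |H\xi|\le\nu\chi_i\quad\text{for all }\xi\in\Disc e_i+\Zs_i .
\]
It is a linear image of the solution set of two Hermitian linear matrix inequalities of size $2n$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of sums $\sum_{j,k\ge0}Y_{jk}A^{j+k}v_i$, where $Y$ ranges over the operators of norm at most one on $\ell_2$. Replacing $Y$ by $\operatorname{diag}(\alpha,Y)$ shows that $\Disc v_i+A^2\mathcal S\subseteq\mathcal S$. Thus $\Zs_i=\mathcal S+A\mathcal S$ satisfies the inclusion.

For a unit vector $y$ and $l\in\{0,1\}$, Lemma~\ref{lem:gain} gives
\[
\Big|\sum_{j,k}Y_{jk}(y^*HA^{j+l})(A^kv_i)\Big|
\le\Big(\sum_j|y^*HA^{j+l}|^2\Big)^{1/2}\Big(\sum_k|A^kv_i|^2\Big)^{1/2}\le n\chi_i .
\]
Together with $|He_i|\le\chi_i$, this proves the bound.

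Let $Q$ solve $Q=AQA^\top+v_iv_i^*$. As $Y$ ranges over the contractions, the matrix $X=\sum_{j,k}Y_{jk}(A^jv_i)(A^kv_i)^\top$ ranges over the solutions of
\[
\begin{bmatrix}Q&X\\X^*&\bar Q\end{bmatrix}\succeq0 .
\]
The corresponding point of $\mathcal S$ is a linear function of $X$. Indeed, for polynomials $a$ and $b$, the rule $(a(A)v_i,b(A)v_i)\mapsto a(A)b(A)v_i$ is a well defined bilinear map on the span of the vectors $A^kv_i$.
\end{proof}

The second lemma replaces planar sets by discs in a way that preserves inclusions. For a nonempty bounded $X\subset\C$, let $h_X(\vartheta)=\sup_{a\in X}\re(e^{-\mathrm i\vartheta}a)$ and
\[
s(X)=\frac1\pi\int_0^{2\pi}h_X(\vartheta)e^{\mathrm i\vartheta}\,d\vartheta,\qquad
\varrho(X)=\frac1\pi\int_0^{2\pi}h_X(\vartheta)\,d\vartheta .
\]
These are the Steiner point and the mean width of $X$.

\begin{lemma}\label{lem:steiner}
If $\lambda X+d\subseteq X'+t\Disc$, with $\lambda,d\in\C$ and $t\ge0$, then
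\[
|\lambda s(X)+d-s(X')|+|\lambda|\varrho(X)\le\varrho(X')+2t .
\]
Moreover, $|s(X)|+\varrho(X)\le2\sup_{a\in X}|a|$, and $|s(X)|\le\varrho(X)$ if $0\in X$.
\end{lemma}

\begin{proof}
Direct integration gives $s(\lambda X+d)=\lambda s(X)+d$ and $\varrho(\lambda X+d)=|\lambda|\varrho(X)$. The function $\phi=h_{X'}+t-h_{\lambda X+d}$ is nonnegative, so $|\int\phi\,e^{\mathrm i\vartheta}|\le\int\phi$. This is the first claim. The second follows from
\[
|s(X)|+\varrho(X)=\max_{\vartheta_0}\frac1\pi\int_0^{2\pi}h_X(\vartheta)\big(1+\cos(\vartheta-\vartheta_0)\big)\,d\vartheta .
\]
The third holds because $h_X\ge0$ when $0\in X$.
\end{proof}

\subsection{Computation using discs}\label{sec:discs}

Choose one outgoing transition at each node. Let $\omega_q$ be the path that follows these transitions from $q$, and let $\hat x_q=\hat x_0(\omega_q)$. These vectors solve the linear system $\hat x_q=A^\top(\hat x_{q'}-c_\sigma)+H^\top Wr_\sigma$, where $\sigma:q\to q'$ is the chosen transition.

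The following program has a parameter $\alpha\ge0$. Its sets will contain every state that can be kept safe at level $\alpha$.

\begin{program}\label{prog:socp}
Minimize $\gamma$ over $z_q\in\R^n$, $u_\sigma\in\R^m$, $s_{q,i}\in\C$ and $\varrho_{q,i},R_i,\gamma\ge0$, subject to
\begin{align}
|\lambda_is_{q,i}+[d_\sigma]_i-s_{q',i}|+|\lambda_i|\varrho_{q,i}&\le\varrho_{q',i},\label{eq:p1}\\
|s_{q,i}|+\varrho_{q,i}&\le R_i,\label{eq:p2}\\
g^\top\big((z_q,u_\sigma)-r_\sigma\big)+\nu\textstyle\sum_j\chi_jR_j&\le\gamma,\label{eq:p3}\\
|[\hat x_q-z_q]_i-s_{q,i}|+\mu\alpha\Delta_i&\le\varrho_{q,i},\label{eq:p4}
\end{align}
for all $\sigma:q\to q'$, all $i$ and all $g\in\mathcal G_\sigma$. Here $d_\sigma$ is the affine expression \eqref{eq:d}.
\end{program}

This is a second order cone program. It has $O(n|V|+m|\Sigma|)$ variables, $O(n|\Sigma|)$ three-dimensional cones, and one linear inequality for each facet of a safe set. To a feasible point we associate the sets
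\begin{equation}\label{eq:sets}
\Ds_q=\{\,a\in\C^n\mid |[a]_i-s_{q,i}|\le\varrho_{q,i}\ \ \forall i\,\},\qquad
\Cs_q=z_q+\re\Big(\Ds_q+\sum_iR_i\Zs_i\Big).
\end{equation}

\begin{theorem}\label{thm:socp}
Consider a hybrid control system with a common linear part that satisfies Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] For every feasible point of Program~\ref{prog:socp}, the sets \eqref{eq:sets} are controlled invariant at level $\gamma$, with the input $u=u_\sigma$. They contain all controlled invariant sets of level $\alpha$.
\item[(b)] If controlled invariant sets exist at a level $\gamma_0\ge\alpha$, then the program has a feasible point with $\gamma=(1+\kappa)\gamma_0$.
\end{enumerate}
In particular, for $\alpha=0$ its optimal value lies between $\gamma^\star$ and $(1+32\mu n(2n+1)^2)\gamma^\star$.
\end{theorem}

\begin{proof}
(a) Let $\sigma:q\to q'$ and $x=z_q+\re(a+\xi)$, with $a\in\Ds_q$ and $\xi\in\sum_iR_i\Zs_i$. Since $A$ and $d_\sigma$ are real,
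\[
Ax+Bu_\sigma+c_\sigma=z_{q'}+\re\big((\Lambda a+d_\sigma)+(A\xi+Na)\big).
\]
By \eqref{eq:p1}, $\Lambda a+d_\sigma\in\Ds_{q'}$. By \eqref{eq:p2}, $|[a]_i|\le R_i$. Lemma~\ref{lem:hankel} then gives $A\xi+Na\in\sum_iR_i\Zs_i$, so the successor lies in $\Cs_{q'}$. The same lemma gives $|H(x-z_q)|\le\nu\sum_i\chi_iR_i$. Each $g\in\mathcal G_\sigma$ satisfies $|W^{-\top}g|\le1$ by \eqref{eq:round}. Hence \eqref{eq:p3} implies $(x,u_\sigma)\in\Ps_\sigma(\gamma)$.

If $x$ belongs to an invariant set of level $\alpha$ at the node $q$, it can be kept at that level along $\omega_q$. Lemma~\ref{lem:safe} gives $x-\hat x_q\in\mu\alpha\Ds$. By \eqref{eq:p4}, $x-z_q\in\Ds_q$, so $x\in\Cs_q$.

(b) Let $(\Cs^0_q)$ be controlled invariant at level $\gamma_0$, and put $\beta=2\mu\gamma_0$. Choose $z_q$ and $u_\sigma$ as in Corollary~\ref{cor:dec}, and let
\[
X_{q,i}=\{\,[x-z_q]_i\mid x\in\Cs^0_q\,\}.
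\]
The corollary says that
\[
0\in X_{q,i}\subseteq\beta\Delta_i\Disc,\qquad
\lambda_iX_{q,i}+[d_\sigma]_i\subseteq X_{q',i}+3\beta\eta_i\Delta_i\Disc .
\]
We set
\[
s_{q,i}=s(X_{q,i}),\qquad\varrho_{q,i}=\varrho(X_{q,i})+6\beta\Delta_i,\qquad R_i=8\beta\Delta_i .
\]
The first claim of Lemma~\ref{lem:steiner} gives \eqref{eq:p1}, because $|\lambda_i|+\eta_i=1$. The second gives \eqref{eq:p2}. Lemma~\ref{lem:safe} gives $z_q-\hat x_q\in\mu\gamma_0\Ds$. With the third claim, the left side of \eqref{eq:p4} is therefore at most $\varrho(X_{q,i})+\beta\Delta_i$. Finally, \eqref{eq:cancel} gives
\[
\nu\sum_i\chi_iR_i\le16n\nu^2\beta=\kappa\gamma_0 .
\]
Since $(z_q,u_\sigma)\in\Ps_\sigma(\gamma_0)$, constraint \eqref{eq:p3} holds with $\gamma=(1+\kappa)\gamma_0$.
\end{proof}

\begin{remark}
To obtain sets for the original specification, take $\alpha=1/(1+\kappa)$ and impose $\gamma=1$. If the program is feasible, the sets respect the original constraints and contain the maximal controlled invariant sets of level $\alpha$. If it is infeasible, no controller is safe at level $\alpha$.
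\end{remark}

\subsection{Computation to any accuracy}\label{sec:any}

We now aim at level $1+\varepsilon$ when level $1$ is attainable. Other levels reduce to this case by rescaling the safe sets. Fix $0<\varepsilon\le1$ and put
\begin{equation}\label{eq:param}
T=\max_i\frac1{\eta_i},\qquad\tau=\frac\varepsilon\kappa,\qquad t_0=2\mu\tau,\qquad\delta=\frac{t_0}{\sqrt T}.
\end{equation}
Thus $T$ is the slowest time constant of the LQ closed loop.

We first identify errors that can be tolerated at every step. For $t\ge0$, let $\Pre^t_\sigma(X)$ be the set of $x\in\R^n$ for which there are $u\in\R^m$, $a\in t\Ds$ and $b\in3t\Ds$ with
\begin{equation}\label{eq:pre}
(x-\re a,\,u)\in\Ps_\sigma,\qquad Ax+Bu+c_\sigma-\re(Na+\eta b)\in X .
\end{equation}
For $t=0$ this is the usual predecessor set. It is compact and convex when $X$ is closed and convex. We also define
\[
\Zs=\sum_i\Delta_i\Zs_i,\qquad\As=\re(3\Ds+4\Zs).
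\]

\begin{lemma}\label{lem:absorb}
Let $(\Ks_q)$ be nonempty sets with $\Ks_q\subseteq\Pre^{t_0}_\sigma(\Ks_{q'})+\delta\Ball$ for every $\sigma:q\to q'$. Then the sets $\Ks_q+2t_0\As$ are controlled invariant at level $1+\varepsilon$.
\end{lemma}

\begin{proof}
Let $\xi\in\delta\Ball$. Conditions \eqref{eq:pre} are unchanged if $(x,a,b)$ is replaced by $(x+\xi,\,a+\xi,\,b+\eta^{-1}\Lambda\xi)$. Since $\eta_i\Delta_i\ge\chi_i\ge T^{-1/2}$, both $\xi$ and $\eta^{-1}\Lambda\xi$ lie in $t_0\Ds$. Hence $\Ks_q\subseteq\Pre^t_\sigma(\Ks_{q'})$ with $t=2t_0$.

Consider a point $x+\re(a'+\xi')$, with $x\in\Ks_q$, $a'\in3t\Ds$ and $\xi'\in4t\Zs$. Take $u,a,b$ as in \eqref{eq:pre} for $x$, and let $x'\in\Ks_{q'}$ be the point appearing in its second condition. The input $u$ leads to
\[
x'+\re\big((\Lambda a'+\eta b)+(A\xi'+N(a+a'))\big).
\]
Here $\Lambda a'+\eta b\in3t\Ds$, and $A\xi'+N(a+a')\in4t\Zs$ by Lemma~\ref{lem:hankel}. So the successor lies in $\Ks_{q'}+t\As$.

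The state--input pair differs from a point of $\Ps_\sigma$ by $(\re(a+a'+\xi'),0)$. By Lemma~\ref{lem:hankel} and \eqref{eq:cancel},
\[
|H(a+a'+\xi')|\le4t\nu\sum_i\chi_i\Delta_i\le8n\nu^2t=\varepsilon .
\]
We conclude with \eqref{eq:level}.
\end{proof}

The tolerance $\delta$ can be exponentially small in the bit size of the data. Describing an arbitrary convex set to this precision takes exponentially many parameters, even in the plane. We therefore show that the sets can be taken of a much more regular kind.

Let $\zeta_1,\dots,\zeta_n$ be independent circular complex Gaussian variables with $\E\zeta_i=0$ and $\E|\zeta_i|^2=1$.

\begin{lemma}\label{lem:smooth}
Let $(\Cs_q)$ be controlled invariant at level $1$. Choose $z_q\in\Cs_q$ and define, for $\psi\in\C^n$,
\[
\phi_q(\psi)=\sup_{x\in\Cs_q}\re\sum_i\psi_i[x-z_q]_i .
\]
There are sets $\tilde\Cs_q\supseteq\Cs_q$ such that $\tilde\Cs_q\subseteq\Pre^{t_0}_\sigma(\tilde\Cs_{q'})$ for every $\sigma:q\to q'$, and
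\begin{equation}\label{eq:supp}
h(\tilde\Cs_q,p)=p^\top z_q+\E\,\phi_q\big((1+\tau\zeta_1)p^\top e_1,\dots,(1+\tau\zeta_n)p^\top e_n\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be the random operator with $Ze_i=\tau\zeta_ie_i$. Let $\tilde\Cs_q$ be the set of points
\[
x=z_q+\re\E[(I+Z)\xi],
\]
where $\xi$ is a measurable function of $\zeta$ taking finitely many values in $\Cs_q-z_q$. Constant functions give $\tilde\Cs_q\supseteq\Cs_q$. Clearly $p^\top x$ is at most the right side of \eqref{eq:supp}. Maximizing pointwise over finer and finer finite subsets of the bounded set $\Cs_q$ shows that this bound is the supremum.

Fix such a point $x$ and a transition $\sigma:q\to q'$. For each value of $\xi$, choose an admissible input $u(\xi)$ at $z_q+\xi$, and let $z_{q'}+\xi^+$ be the successor. Take $d_\sigma$ as in Corollary~\ref{cor:dec}, and set
\[
u=\E\,u(\xi),\qquad a=\E[Z\xi],\qquad\eta b=\E[Z(\Lambda\xi+d_\sigma-\xi^+)] .
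\]
Since $\E|\zeta_i|\le1$, the corollary gives $a\in t_0\Ds$ and $b\in3t_0\Ds$. The pair $(x-\re a,u)=\E(z_q+\xi,u(\xi))$ lies in $\Ps_\sigma$ by convexity. Since $\E Z=0$ and $Z$ commutes with $\Lambda$, we have $Na+\eta b=Aa-\E[Z\xi^+]$. Therefore
\[
Ax+Bu+c_\sigma-\re(Na+\eta b)=z_{q'}+\re\E[(I+Z)\xi^+]\in\tilde\Cs_{q'} .\qedhere
\]
\end{proof}

The functions \eqref{eq:supp} can be approximated to high precision with few parameters. Below, $c$ denotes an absolute constant whose value may change from one occurrence to the next.

\begin{lemma}\label{lem:poly}
Let $0<\theta\le1/2$. There is a partition of $\Disc^n$ into at most $(c\tau^{-2}\log(n/\theta))^n$ cells, and a degree $D\le c(n+\log(1/\theta))$, with the following property. Let $\phi:\C^n\to\R$ satisfy $\phi(0)=0$ and $|\phi(\psi)-\phi(\psi')|\le\sum_i|\psi_i-\psi_i'|$. Then, on each cell, the function
\[
G(\psi)=\E\,\phi\big((1+\tau\zeta_1)\psi_1,\dots,(1+\tau\zeta_n)\psi_n\big)
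\]
is within $\theta$ of a polynomial of degree at most $D$ in the real and imaginary parts of $\psi$.
\end{lemma}

\begin{proof}
Cover $\Disc$ by the central disc of radius $\theta/(4n)$ and by discs with rational centers $\psi^0\in\Disc$ and radii $\tau|\psi^0|/20$. Each dyadic annulus needs $O(\tau^{-2})$ such discs. Assign each point to the first disc that contains it. The cells are the products of the resulting pieces.

Fix a cell. Setting to zero the coordinates that lie in the central disc changes $G$ by at most $\theta/2$, because $\E|1+\tau\zeta_i|\le2$. Write each remaining coordinate as $\psi^0(1+\tau s)$, with $s=s_1+\mathrm is_2$ and $|s|\le1/20$. Then
\[
(1+\tau\zeta)\,\psi^0(1+\tau s)=\psi^0(1+\tau\zeta'),\qquad\zeta'=s+(1+\tau s)\zeta .
\]
The variable $\zeta'=\zeta_1'+\mathrm i\zeta_2'$ has the density
\[
\frac1{\pi v}\exp\Big(-\frac{(\zeta_1'-s_1)^2+(\zeta_2'-s_2)^2}{v}\Big),\qquad v=(1+\tau s_1)^2+(\tau s_2)^2 .
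\]
Now let $s_1,s_2$ be complex numbers of modulus at most $1/10$. Then $|v-1|\le0.22$ and $\re(1/v)\ge0.8$. The density is thus holomorphic in $(s_1,s_2)$, and its modulus is at most $c\,e^{-|\zeta'|^2/2}$.

The function $G$ is the integral of the product of these densities against a function that does not depend on the variables $s$, and whose modulus is at most the sum over the coordinates of $1+|\zeta'|$. Hence $G$ extends holomorphically to the polydisc of radius $1/10$ in the variables $s$, where it is bounded by $c^n$. For real variables of modulus at most $1/20$, Cauchy's estimate along a complex line bounds the homogeneous Taylor term of degree $j$ by $c^n2^{-j}$. It suffices to truncate at a degree $D$ with $c^n2^{-D}\le\theta/2$.
\end{proof}

Let $L=2\mu\max_i\Delta_i$, and apply Lemma~\ref{lem:poly} with $\theta=\delta/(4L)$. The map $p\mapsto(p^\top e_1,\dots,p^\top e_n)$ pulls its cells back to a partition of the unit sphere of $\R^n$. Let $\Hs$ be the linear space of functions on the sphere that are polynomials of degree at most $\max(D,1)$ on each part. This space depends on $A,B,W,\mu$ and $\varepsilon$, but not on the automaton.

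\begin{program}\label{prog:any}
Minimize $s\ge0$ over $f_q\in\Hs$, $q\in V$, subject to
\begin{align}
\Ks_q:=\{\,x\mid p^\top x\le f_q(p)+s\ \text{ for all }|p|=1\,\}&\ne\emptyset,\label{eq:q1}\\
f_q(p)-s&\le h\big(\Pre^{t_0}_\sigma(\Ks_{q'}),p\big),\label{eq:q2}
\end{align}
for all $\sigma:q\to q'$ and all unit vectors $p$.
\end{program}

The program is convex. Each constraint asserts the existence of a point $x$, or of a tuple $(x,u,a,b)$, satisfying conditions that are jointly convex in this tuple and in $(f,s)$.

\begin{theorem}\label{thm:fptas}
Consider a hybrid control system with a common linear part that satisfies Assumption~\ref{ass}, and let $0<\varepsilon\le1$. Then
\[
\dim\Hs\le\Big(\frac{c\,\mu n^3\ell}{\varepsilon}\Big)^{2n},\qquad\ell=1+\log\frac{\mu nT}{\varepsilon},
\]
and the following hold.
\begin{enumerate}
\item[(a)] For every feasible point of Program~\ref{prog:any} with $s\le\delta/2$, the sets $\Ks_q+2t_0\As$ are controlled invariant at level $1+\varepsilon$.
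\item[(b)] If $(\Cs_q)$ is controlled invariant at level $1$, there is a feasible point with $s=\delta/4$ and $\Ks_q\supseteq\Cs_q$ for all $q$.
\item[(c)] Fix $n$ and $m$. Given rational data in the original coordinates, including $W$, $\mu$ and the centers $r_\sigma$, one can either compute controlled invariant sets at level $1+\varepsilon$, or correctly conclude that there are none at level $1$. The time needed is polynomial in the bit size of the data, in $\mu$ and in $1/\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\nu\le\Delta_i\le\nu\sqrt{2T}$, so $\theta\le1/2$ and $\log(n/\theta)\le c\ell$. There are thus at most $(c\ell/\tau^2)^n$ cells. On each of them a polynomial has at most $\binom{D+1+n}{n}\le(c\ell)^n$ coefficients. This proves the bound on $\dim\Hs$.

(a) By \eqref{eq:q1} and \eqref{eq:q2}, $h(\Ks_q,p)\le h(\Pre^{t_0}_\sigma(\Ks_{q'}),p)+2s$ for all unit $p$. The predecessor set is nonempty, compact and convex. Hence $\Ks_q\subseteq\Pre^{t_0}_\sigma(\Ks_{q'})+\delta\Ball$, and Lemma~\ref{lem:absorb} applies.

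(b) Take the sets $\tilde\Cs_q$ of Lemma~\ref{lem:smooth}. By Corollary~\ref{cor:dec}, the function $\phi_q/L$ satisfies the hypotheses of Lemma~\ref{lem:poly}. So there is $f_q\in\Hs$ with $|f_q(p)-h(\tilde\Cs_q,p)|\le\delta/4$ on the sphere. With $s=\delta/4$ we have $\Ks_q\supseteq\tilde\Cs_q\supseteq\Cs_q$, and
\[
f_q(p)-s\le h(\tilde\Cs_q,p)\le h\big(\Pre^{t_0}_\sigma(\tilde\Cs_{q'}),p\big)\le h\big(\Pre^{t_0}_\sigma(\Ks_{q'}),p\big).
\]

(c) We use two classical results. First, with a fixed number of real variables, quantifier elimination takes time polynomial in the number, the degrees and the bit size of the polynomials \cite{collins}. Second, a convex function on $\R^d$ that can be evaluated to any precision in polynomial time can be approximately minimized over a ball in polynomial time, the radius and the precision being written in binary \cite[Theorem~4.3.13]{gls}.

Since $n$ and $m$ are fixed, the Riccati solution, a Schur basis and the numbers \eqref{eq:param} are defined by formulas with a fixed number of variables. They are algebraic numbers of bounded degree and polynomial bit size, computable in polynomial time. A nonzero number of this kind is at least exponentially small. Hence $\log T$ and $\log(1/\delta)$ are polynomially bounded, and so are the number of cells and the degree $D$.

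For $f=(f_q)$, given by its coefficients on each cell, let $\Phi(f)$ be the infimum of the feasible values of $s$. All large $s$ are feasible, and increasing $s$ preserves feasibility. Thus $\Phi$ is finite and convex. For one transition, constraints \eqref{eq:q1} and \eqref{eq:q2} are first order sentences of polynomial size with a fixed number of variables. Therefore $\Phi$ can be evaluated to any precision by bisection, in polynomial time.

By the Cauchy estimates of Lemma~\ref{lem:poly}, the coefficients of the point constructed in (b) are bounded by a known number of polynomial bit size. We minimize $\Phi$ over a ball containing all such coefficient vectors, with precision $\delta/20$. Either we find $f$ with $\Phi(f)<\delta/2$, and (a) gives the sets, or we learn that $\Phi>\delta/4$ on the ball, and (b) excludes level $1$.
\end{proof}

\begin{remark}
The predecessor iteration has no such bound. For $x^+=(1-1/T)x+2/T$ with the safe set $[-1,1]$, it needs of the order of $T$ steps to find that no invariant set exists.
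\end{remark}

\subsection{Limits of ellipsoids and of the assumptions}\label{sec:limits}

One ellipsoid per node has no guarantee like that of Theorem~\ref{thm:socp}, whatever the multipliers of the S-procedure. For peak gain analysis, the conservatism of ellipsoids was observed in \cite{venkatesh}. The next proposition shows that describing the polar set by a form of fixed higher degree does not remove it.

\begin{proposition}\label{prop:ell}
Let $0<\rho<1$. Consider the system with one node, no input, $A=\operatorname{diag}(1-\rho,0)$, four transitions $c_\sigma=(\pm\rho,\pm1)$ and the safe set $[-1,1]^2$ centered at the origin. It has $\mu=\sqrt2$ and $\gamma^\star\le1$. Suppose that a compact convex set is invariant at level $\gamma$, and that a translate of it has the support function $f^{1/(2d)}$, where $f$ is a form of degree $2d$. Then
\[
(2\gamma)^{2d+1}\ge\frac1{(2d)^4\rho}.
\]
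Ellipsoids are the case $d=1$.
\end{proposition}

\begin{proof}
The square is invariant, so $\gamma^\star\le1$. Let $\Cs$ be the set of the statement. Its centered translate $(\Cs-\Cs)/2$ is invariant at the same level, because the vectors $c_\sigma$ come in opposite pairs. Its support function is $h=f^{1/(2d)}$. With $a=h(1,0)\le\gamma$, invariance gives
\[
h(1,t)\ge(1-\rho)a+\rho+|t| .
\]
Taking $t=0$ shows that $a\ge1$. Let $t=2\rho\gamma$. If $t>1$, the claim is immediate. Otherwise, $h(1,\pm t)\ge a+\rho\gamma$, so
\[
f(1,t)+f(1,-t)-2f(1,0)\ge2\rho\gamma .
\]
The polynomial $f(1,\cdot)$ is bounded by $(2\gamma)^{2d}$ on $[-1,1]$. By Markov's inequality, applied twice, the left side is at most $t^2(2d)^4(2\gamma)^{2d}$. Rearranging gives the claim.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, neither the common linear part nor the dependence on $\mu$ can be removed. The reduction is in the spirit of \cite{tsitsiklis}.

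\begin{proposition}\label{prop:hard}
For every fixed $j$, it is NP-hard to approximate $\gamma^\star$ within the factor $2^{n^j}$ in each of the following cases.
\begin{enumerate}
\item[(i)] The matrix $A$ depends on the transition, there is no input, the safe set is the unit cube, and all sufficiently long admissible products of the matrices vanish.
\item[(ii)] The plant is $x^+=u$ and $\mu$ is unrestricted.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take a 3-SAT formula with $k\ge2$ clauses and the state $(x_0,\dots,x_k)$. The automaton is a cycle with parallel transitions. A lap starts with the constant map to $(0,1/k,\dots,1/k)$ and continues with $M$ rounds. In a round, each variable offers two transitions, one for each literal. The chosen one moves the content of $x_l$ to $x_0$ for every clause $l$ containing that literal. The round ends by setting $x_1,\dots,x_k$ to $x_0/(k-1)$ and $x_0$ to zero.

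A round that satisfies $k'$ clauses multiplies the state by $k'/(k-1)$. If the formula is unsatisfiable, the states reached after a reset stay in the cube, so $\gamma^\star\le1$. Otherwise some coordinate reaches $G=(k/(k-1))^M/k$, so $\gamma^\star\ge G$. A polynomial $M$ gives $G>2^{n^j+1}$.

(ii) Let $(A_\sigma,c_\sigma)$ be the maps of (i), and let $P$ be the length of a lap. Take the centers $r_\sigma=(0,c_\sigma)$ and the safe sets
\[
\|x\|_\infty\le1,\qquad\|u-A_\sigma x-c_\sigma\|_\infty\le(2n)^{-P}.
\]
The unsatisfiable case again has $\gamma^\star\le1$. At level $\gamma$, a trajectory stays within $\gamma$ of that of (i) during a lap, since $\|A_\sigma\|_\infty\le n$. So the satisfiable case has $\gamma^\star\ge G/2$.
\end{proof}

\section{Application to model predictive control}

The sets of Theorems~\ref{thm:socp} and~\ref{thm:fptas} can serve as constraints of a predictive controller, as in \cite{legat}. Our estimates also apply to a much simpler controller, which uses no invariant set and no constraint.

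At time $k$, this controller picks a \emph{forecast}: any infinite path $\omega^k$ of the automaton that starts with the current transition $\sigma_k$. The forecast may be wrong, and may change arbitrarily from one step to the next. The controller then applies the first input of the infinite horizon LQ tracking problem with stage cost $|w_j|^2$ along the forecast. In our coordinates, this input is
\begin{equation}\label{eq:mpc}
u_k=\hat u_0(\omega^k).
\end{equation}
Indeed, along a fixed path we have $(\tilde x_j,\tilde u_j)=U^\top(\tilde x_{j+1},w_j)$, and the component of $(\tilde x_{j+1},w_j)$ orthogonal to the range of $U$ depends only on the path. Hence $\sum_{j<M}|w_j|^2+|\tilde x_M|^2$ equals $\sum_{j<M}|\tilde u_j|^2$ plus terms that do not depend on the inputs.

\begin{theorem}\label{thm:mpc}
Consider a hybrid control system with a common linear part that satisfies Assumption~\ref{ass}. Suppose that the initial state belongs to a controlled invariant set of level $\gamma$ at the initial node. Then, for every path and all forecasts, the controller \eqref{eq:mpc} achieves
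\[
(x_k,u_k)\in\Ps_{\sigma_k}\big((1+\mu(2n+1)^2)\gamma\big)\qquad\text{for all }k .
\]
For each $n$, no factor smaller than $(2n+1)^2-1$ is valid, even for systems with $\mu$ arbitrarily close to $1$.
\end{theorem}

\begin{proof}
Let $(x_k^*,u_k^*)$ be a trajectory with the same initial state that follows the actual path with admissible inputs. From $x_{k+1}^*$, it could also be continued with admissible inputs along the forecast $\omega^k$. Lemma~\ref{lem:safe} therefore gives $|u_k^*-u_k|\le\mu\gamma\nu$ for all $k$. The difference $w-w^*$ is the response of $(A,B,H,J)$ to $u-u^*$ from the zero state. By Lemma~\ref{lem:gain}, $|w_k-w_k^*|\le\mu\gamma\nu^2$. The bound follows from \eqref{eq:level}.

For the lower bound we use the known fact that the impulse response $\theta$ of a scalar all-pass filter of degree $n$ can have $\|\theta\|_1$ arbitrarily close to $2n+1$. To see this, multiply such a filter by a first order all-pass factor with pole $\lambda\in(0,1)$. As $\lambda\to1$, the norm of the new response tends to $\|\theta\|_1+2|\sum_k\theta_k|=\|\theta\|_1+2$.

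Let $(A,B,C,D)$ be an orthogonal realization of a filter obtained in this way, so that $D\ne0$. Take one node and two transitions $\pm1$, with $c_\pm=0$ and $r_\pm=\pm(0,1/D)$. For a small $\rho>0$, define $W$ by
\[
|W(x,u)|^2=(Cx+Du)^2+\rho^2|(x,u)|^2,
\]
and take polytopes with $\mu\le1+\rho$. The set $\{0\}$ is controlled invariant at the level $|Wr_\pm|$, which tends to $1$ as $\rho\to0$.

At $\rho=0$, the Riccati equation has the stabilizing solution $\Pi=I$, and \eqref{eq:mpc} reads $u_k=\sum_j\theta_j\omega^k_j$. Fix $M$. For $k\le M$, choose the transition and the forecast so that $u_k=\pm\|\theta\|_1$, with the sign of $\theta_{M-k}$. From $x_0=0$ we get
\[
|w_M|\ge\|\theta\|_1\sum_{j\le M}|\theta_j|-1 .
\]
The stabilizing Riccati solution depends continuously on $\rho$, by the implicit function theorem. Letting $\rho\to0$, then $M\to\infty$, and then $\|\theta\|_1\to2n+1$ proves the claim.
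\end{proof}

The proof only compares pairs of paths with a common past. This suggests that two scenarios determine $\gamma^\star$ up to a similar factor. Call a \emph{fork} a pair of bi-infinite paths that agree for $k\le0$. It is \emph{safe at level $\gamma$} if there are trajectories along its two paths that satisfy the constraints at that level and have the same states and inputs for $k\le0$.

\begin{corollary}
In the setting of Theorem~\ref{thm:mpc}, suppose that every node has an incoming transition. Let $\gamma_2$ be the infimum of the levels at which all forks are safe. Then
\[
\gamma_2\le\gamma^\star\le\big(1+3\mu(2n+1)^2\big)\gamma_2 .
\]
\end{corollary}

\begin{proof}
Given invariant sets and a fork, start at time $-M$, use admissible inputs, and extract a limit as $M\to\infty$. This proves the first inequality.

Suppose that all forks are safe at level $\gamma$. Two paths $\omega,\omega'$ with the same first transition extend to a fork. Lemma~\ref{lem:safe} then gives $|\hat u_0(\omega)-\hat u_0(\omega')|\le2\mu\gamma\nu$. For each transition $\sigma$, fix a path $\omega$ starting with $\sigma$ and set $u_\sigma=\hat u_0(\omega)$.

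Along any bi-infinite path there is a trajectory $(x^*,u^*)$ at level $\gamma$, and it satisfies $|u_k^*-u_{\sigma_k}|\le3\mu\gamma\nu$. By Lemma~\ref{lem:gain}, the unique bounded trajectory with the inputs $u_{\sigma_k}$ stays at level $(1+3\mu\nu^2)\gamma$. Its state depends only on the past of the path. The states obtained at each node from all possible pasts are therefore controlled invariant sets at that level.
\end{proof}

\section{Conclusion}

For hybrid systems with a common stabilizable linear part and safe sets of comparable shape, controlled invariant sets can be computed by convex optimization with guaranteed accuracy. A small cone program gives the factor $O(\mu n^3)$ in any dimension. In fixed dimension, the factor $1+\varepsilon$ takes time polynomial in the bit size, $\mu$ and $1/\varepsilon$. Both results rest on a decoupling of the safe trajectories that is uniform in the time constants of the plant. The same estimates give a bound, sharp in $n$, for LQ predictive control with arbitrary forecasts.

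These are worst case results. The factor of Theorem~\ref{thm:socp} is numerically large, we do not know whether its exponent is optimal, and we have not tested the programs numerically. It also remains open whether the factor $\log T$ can be removed from Theorem~\ref{thm:fptas}, and what can be guaranteed when some of the switching is controlled.

\end{document}
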